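# Platoon Resequencing with Limited Position Changes: Matching Upper and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A platoon of $n$ vehicles starts in a given order and travels over $m$ road segments. Between consecutive segments, each vehicle may move at most $K$ positions. Chen and Hall (2026a) minimize the maximum energy usage of a vehicle in $2^{O(Km^2\log 2K)}\,n\log n$ time. We determine how far this exponent can be reduced. A dynamic program lowers it to $(\frac12+o(1))Km^2$. Our main result is that the constant $\frac12$ can be improved if and only if the primal pathwidth Strong Exponential Time Hypothesis is false. More precisely, and with no hypothesis, the best constant is $\sigma/2$, where $\sigma\le 1$ is the best exponent for 3-SAT parameterized by pathwidth. The lower bound persists when segment lengths, vehicle usage rates, and positional usage factors are each arbitrarily close to uniform. For every fixed $m\ge4$, our upper and lower bounds differ by one road segment. If $\sigma>0$, the exponent is quadratic in $m$ even for $K=1$.

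**2020 Mathematics Subject Classification.** Primary: 90B06. Secondary: 68Q17, 68Q27, 90C27, 90C39.

## 1 Introduction

Vehicles in a platoon save more energy toward the rear, so their usage can be balanced by *resequencing* them during the journey. On a live road, a vehicle can safely move only a few places at a time. Chen and Hall (2026a, Section 6.2) model this by allowing at most $K$ position changes per vehicle between consecutive segments. Their Algorithm LimitedPC minimizes the maximum energy usage, with a stated running time of
$$O\big((\log n+m\log K)\,n\,(2K)^{2m^2K+m}\big).$$

This bound is nearly linear in $n$, but its exponent is quadratic in $m$. There are two reasons to suspect that the square is unnecessary. First, only $O(Km)$ vehicles can cross a given point of the platoon during the whole journey. Second, costs are highly structured: each is the product of a vehicle rate, a segment length, and a monotone positional factor. We show that removing the square would nevertheless give a correspondingly faster algorithm for satisfiability, and we identify its coefficient.

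We make four contributions.

1. We give an algorithm whose running time is $O(nm(2K+1)^{m-1}4^{K\lfloor m^2/4\rfloor})$. For $m=6$ and $K=2$, this reduces the exponential factor from $2^{300}$ to less than $2^{48}$.

2. We prove that the best coefficient of $Km^2$ in the exponent is exactly half the best exponent $\sigma$ for 3-SAT parameterized by pathwidth. Our algorithm therefore has the optimal coefficient if and only if $\sigma=1$, which is the primal pathwidth Strong Exponential Time Hypothesis (pw-SETH).

3. Under pw-SETH, for every fixed $m\ge4$, the exponential rate in $K$ that our algorithm uses for $m-1$ segments is necessary for $m$ segments.

4. If $\sigma>0$, an exponent quadratic in $m$ is necessary for every fixed $K$. This includes $K=1$, where only neighbors exchange places.

The lower bounds come from one construction. Two streams of vehicles pass through each other at almost the maximum permitted rate. Their interleaving stores almost one bit per position and segment, and energy budgets force these bits to be copied along the platoon.

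Section 2 discusses earlier work, and Section 3 gives definitions and two encoding lemmas. Sections 4 and 5 prove the upper and lower bounds. Section 6 extends the lower bounds, and Section 7 concludes.

## 2 Related Literature

### 2.1 Sequencing and resequencing

Chen and Hall (2026a) introduce the model that we study and classify many of its cases as polynomially solvable or NP-hard. Chen and Hall (2026b) settle the open case of identical vehicles on three segments. Their hardness results concern unrestricted resequencing.

Limits on displacement from one initial order are classical in aircraft sequencing (Psaraftis 1978, Balakrishnan and Chandran 2010) and in routing (Balas and Simonetti 2001). Our algorithm borrows from this literature the idea of recording only what has been used within a moving window. Panova (2012) factors permutations of bounded displacement into rounds of adjacent exchanges, a result that we use for small $K$.

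### 2.2 Lower bounds on running time

The Exponential Time Hypothesis (ETH) and its strong form (SETH) originate with Impagliazzo and Paturi (2001) and Impagliazzo et al. (2001). Lokshtanov et al. (2018) use SETH to prove that several dynamic programs on graphs are optimal. We follow their general plan of carrying groups of variables along parallel wires, past one gadget for each clause. Iwata and Yoshida (2015) and Lampis (2025) strengthen such bounds to equivalences, and Lampis formulates pw-SETH. For numerical problems, Bringmann et al. (2026) obtain tight bounds on pseudopolynomial algorithms for bin packing and scheduling.

### 2.3 Research gap

We know of no earlier improvement on Algorithm LimitedPC, and of no lower bound on its exponent that is superlinear in $m$. A reduction to a graph problem can prescribe each permitted local configuration separately. A platoon instance has only $O(n+m)$ numbers, and the same segment lengths and positional factors apply to every vehicle. Our task is to build wires from these numbers while wasting almost none of their capacity.

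## 3 Preliminaries

### 3.1 Problem statement and notation

Segment $i$ has length $D_i>0$. Position $k$ has usage factor $\lambda_k=1-\eta_k$, where $\eta_k$ is its rate of saving and $1\ge\lambda_1\ge\cdots\ge\lambda_n>0$. Vehicle $j$ has usage rate $\delta_j>0$ and energy allowance $A_j>0$. All data are rational, and $|I|$ denotes the binary size of an instance.

A *schedule* gives vehicle $j$ a position $k_j(i)$ in each segment $i$, using every position once per segment. It is *feasible* if, for all $j$ and all $i<m$,
$$k_j(1)=j,\qquad |k_j(i+1)-k_j(i)|\le K,$$
and each usage
$$U_j=\delta_j\sum_{i=1}^m D_i\lambda_{k_j(i)}$$
is at most $A_j$. Problem $n,m\mid\pi_1,pc\le K\mid MU$, abbreviated to $MU$, minimizes $\max_jU_j$ over feasible schedules. Problem $TU$ minimizes $\sum_jU_j$ under the same constraints.

We define three exponents for $MU$. Each is the infimum of those $c>0$ for which an algorithm with the stated running time exists.

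- $\alpha$: time $2^{cKm^2}|I|^{O(1)}$, with $m$ and $K$ arbitrary.
- $\alpha_{\rm seg}(m)$: time $2^{cK}|I|^{O(1)}$, with $m$ fixed.
- $\alpha_{\rm pc}(K)$: time $2^{cm^2}|I|^{O(1)}$, with $K$ fixed.

A *path decomposition* of a 3-CNF formula $\varphi$ is a sequence of sets of variables, called bags. Each variable belongs to an interval of bags, and the variables of each clause appear together in some bag. The *width* is the largest bag size minus one. We write $|\varphi|$ for the size of the formula together with its decomposition.

Let $\sigma$ be the infimum of those $c>0$ for which satisfiability can be decided in $2^{cp}|\varphi|^{O(1)}$ time, given a decomposition of width $p$. Dynamic programming gives $\sigma\le1$, and pw-SETH asserts that $\sigma=1$. SETH implies pw-SETH (Lampis 2025). ETH implies $\sigma>0$, since all variables can be placed in one bag.

### 3.2 Preliminary results

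We first show that the numerical data can confine each vehicle to a prescribed route. A *cell system* with $\mu$ steps consists of the following.

- A partition of the positions $1,\ldots,n$ into intervals, called *cells*.
- A positive integer *weight* $d_t$ for each step $t$, and an integer *price* $o_k$ for each position $k$.
- For each of $n$ vehicles $j$, an integer *budget* $b_j$ and an *itinerary* of cells $c_j(1),\ldots,c_j(\mu)$. At every step, the number of vehicles sent to each cell equals its size.

A *placement* assigns, at every step, the vehicles sent to each cell bijectively to its positions. A vehicle in position $k$ at step $t$ pays $d_to_k$. A *solution* is a placement in which no vehicle exceeds its budget.

The system has *reach* $\rho\ge1$ if any two positions in the same cell, or in cells that are consecutive on an itinerary, are at most $\rho$ apart. Let $W$ be the largest absolute value of a weight, price, or budget. We may order the positions within each cell by non-increasing price.

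**Lemma 1.** *Given a cell system, we can compute in polynomial time positive integers $\hat D_1,\ldots,\hat D_\mu$, $\Lambda_1\ge\cdots\ge\Lambda_n$, and $\Theta_1,\ldots,\Theta_n$, all at most $(2nW)^{O(\mu^2)}$, with the following property. An arbitrary sequence of $\mu$ permutations, with vehicle $j$ in position $k_j(t)$ at step $t$, is a solution if and only if*
$$\sum_{t=1}^{\mu}\hat D_t\Lambda_{k_j(t)}\le\Theta_j\quad\text{for all } j.\tag{1}$$
*Moreover, $\max_t\hat D_t/\min_t\hat D_t\le(\max_td_t+1)/\min_td_t$.*

**Proof:** We use the standard devices of positional notation and power sums. Add $W$ to all prices and $W\sum_td_t$ to all budgets, so that $0\le o_k\le2W$. Define
$$\theta=2^{\mu+1}W,\qquad \hat D_t=\theta d_t+2^{t-1},\qquad b'_j=\theta b_j+\theta-1.$$
The ratio bound follows. Distinct sets of steps have distinct total lengths, as is seen modulo $2^\mu$. Since $0\le\sum_t2^{t-1}o_{k_j(t)}<\theta$, we have
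$$\sum_td_to_{k_j(t)}\le b_j\iff\sum_t\hat D_to_{k_j(t)}\le b'_j.\tag{2}$$

Number the cells $1,2,\ldots$ from the rear, and let $c(k)$ be the cell containing position $k$. Let
$$H=1+n^{2\mu}\sum_t\hat D_t,\qquad f(c)=\sum_{e=1}^{2\mu-1}(cH)^e,\qquad G=1+\max\{2W,\max_j|b'_j|\},$$
and set
$$\Lambda_k=Gf(c(k))+o_k,\qquad \Theta_j=G\sum_t\hat D_tf(c_j(t))+b'_j.$$
These numbers have the required signs, order, and size. By (2), every solution satisfies (1).

Conversely, suppose that (1) holds, and let
$$\Phi_j=\sum_t\hat D_t\big[f(c(k_j(t)))-f(c_j(t))\big].$$
Then $G\Phi_j\le b'_j<G$, so the integer $\Phi_j$ is at most zero. The permutations and the itineraries both fill every cell exactly, so $\sum_j\Phi_j=0$. Hence every $\Phi_j$ is zero.

Fix $j$. Let $z_c$ be the total length of the steps that $j$ spends in cell $c$, minus the total length that its itinerary prescribes there. Comparing base-$H$ digits of the two sums in $\Phi_j$ gives $\sum_cz_cc^e=0$ for $e=1,\ldots,2\mu-1$. The same equation holds trivially for $e=0$. At most $2\mu$ of the $z_c$ are nonzero, so the nonsingularity of Vandermonde matrices shows that all are zero. Since a total length determines its set of steps, vehicle $j$ follows its itinerary. By (1) and (2), it also meets its budget. ∎

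**Lemma 2.** *Given a cell system with reach $\rho$, we can construct in polynomial time an instance of $MU$ whose optimal value is at most 1 if and only if the system has a solution. We may take either*

*(a) $m=\mu+1$ and any $K\ge\rho$; or*

*(b) $m=(2\rho-1)\mu+1$ and any $K\ge1$.*

**Proof:** Apply Lemma 1, and number the vehicles so that position $j$ lies in cell $c_j(1)$. We represent each step by a segment. We then choose numbers $\Theta'_j$ so that, for schedules starting in the given order, (1) is equivalent to
$$\sum_{i=1}^m D_i\Lambda_{k_j(i)}\le\Theta'_j\quad\text{for all }j.\tag{3}$$

In case (a), step $t$ is segment $t+1$ and has length $\hat D_t$. Set $D_1=\hat D_1$ and $\Theta'_j=\Theta_j+D_1\Lambda_j$. Every solution obeys the limit $K\ge\rho$.

In case (b), let $E=m\Lambda_1+1$. Step $t$ is segment $(2\rho-1)t+1$ and has length $E\hat D_t$. All other segments have length 1, so together they contribute less than $E$ to (3). Set $\Theta'_j=E\Theta_j+E-1$. Panova (2012, Corollary 2) proves that a permutation moving each element at most $\rho$ places is a product of at most $2\rho-1$ permutations moving each element at most one place. Thus every solution extends to a schedule obeying the limit 1.

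In both cases let $\Delta=\sum_iD_i$. Replace $\Theta'_j$ by $\min\{\Theta'_j,\Delta\Lambda_1\}$, which does not affect (3). For any fixed integer $J\ge1$, set
$$\lambda_k=\frac{\Lambda_k+J\Lambda_1}{(J+1)\Lambda_1},\qquad \delta_j=\frac{(J+1)\Lambda_1}{\Theta'_j+J\Delta\Lambda_1},\qquad A_j=\delta_j\Delta.\tag{4}$$
No schedule can violate these allowances, and (3) is equivalent to $\max_jU_j\le1$. ∎

The parameter $J$ matters only in Section 6. Until then, the reader may take $J=1$.

### 3.3 Overview of the results

Table 1 collects our bounds for $MU$. They are unconditional, and setting $\sigma=1$ gives their form under pw-SETH.

**Table 1.** Running times and exponents.

| $m$ | $K$ | Result | Reference |
|---|---|---|---|
| Arbitrary | Arbitrary | Time $O(nm(2K+1)^{m-1}4^{K\lfloor m^2/4\rfloor})$ | Proposition 1 |
| Fixed, $\ge4$ | Arbitrary | $2\sigma\lfloor(m-1)^2/4\rfloor\le\alpha_{\rm seg}(m)\le2\sigma\lfloor m^2/4\rfloor$ | Proposition 4 |
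| Arbitrary | Fixed, $\ge1$ | $\sigma/3362\le\alpha_{\rm pc}(K)\le\sigma K/2$ | Proposition 5 |
| Arbitrary | Fixed, large | $\alpha_{\rm pc}(K)/K\to\sigma/2$ as $K\to\infty$ | Proposition 5 |
| Arbitrary | Arbitrary | $\alpha=\sigma/2$ | Theorem 6 |

## 4 Upper Bounds

A *slot* is a pair $(i,k)$ of a segment and a position. A *path* is a sequence of positions $Q=(k_1,\ldots,k_m)$ with $|k_{i+1}-k_i|\le K$. It covers the slots $(i,k_i)$ and is driven by vehicle $k_1$, with usage $U(Q)=\delta_{k_1}\sum_iD_i\lambda_{k_i}$. It is *admissible* if $U(Q)\le A_{k_1}$. A feasible schedule is precisely a set of admissible paths that covers each slot once.

We process paths by their position in the middle segment $i_0=\lceil m/2\rceil$. This roughly halves the exponent obtained by processing them by initial position, because
$$\sum_{i=1}^m|i-i_0|=\lfloor m^2/4\rfloor.\tag{5}$$

### 4.1 A dynamic programming algorithm

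A *state* at stage $q$ is a tuple $(Y_1,\ldots,Y_m)$ of $q$-element sets of positions such that, for all $i$,
$$\{k: k\le q-K|i-i_0|\}\subseteq Y_i\subseteq\{k:k\le q+K|i-i_0|\}.\tag{6}$$

**Algorithm MidSweep**

*Value Function.* $f_q(Y_1,\ldots,Y_m)$ is the least maximum usage of $q$ disjoint admissible paths that occupy the positions $Y_i$ in each segment $i$. It is infinite if there are no such paths or if the tuple is not a state.

*Boundary Condition.* $f_0(\emptyset,\ldots,\emptyset)=0$.

*Optimal Solution Value.* $f_n(\{1,\ldots,n\},\ldots,\{1,\ldots,n\})$.

*Recurrence Relation.*
$$f_q(Y_1,\ldots,Y_m)=\min_Q\ \max\{U(Q),\,f_{q-1}(Y_1\setminus\{k_1\},\ldots,Y_m\setminus\{k_m\})\},$$
where $Q$ ranges over admissible paths with $k_{i_0}=q$ and $k_i\in Y_i$ for all $i$. For $TU$, replace the maximum by a sum.

**Proposition 1.** *Algorithm MidSweep solves $MU$ and $TU$ using $O(nm(2K+1)^{m-1}4^{K\lfloor m^2/4\rfloor})$ operations on numbers and on bit vectors of length $O(Km^2)$.*

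**Proof:** The final tuple is a state. In any state at stage $q$, we have $Y_{i_0}=\{1,\ldots,q\}$. Consider $q$ paths realizing such a state, and remove the one with middle position $q$. Every path satisfies $|k_i-k_{i_0}|\le K|i-i_0|$. Applied to the removed path, this gives the left inclusion of (6) at stage $q-1$. Applied to the remaining paths, it gives the right inclusion. Thus the remaining paths realize a state, and the recurrence is correct.

Condition (6) leaves at most $2K|i-i_0|$ memberships in $Y_i$ undecided. By (5), each stage has at most $4^{K\lfloor m^2/4\rfloor}$ states. For each state we examine at most $(2K+1)^{m-1}$ paths, using $O(m)$ operations per path. ∎

### 4.2 Reduction to satisfiability

**Proposition 2.** *Problem $MU$ reduces, in $(|I|(2K+1)^m)^{O(1)}$ time, to deciding 3-CNF formulas supplied with path decompositions of width at most $2K\lfloor m^2/4\rfloor+m+1$.*

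**Proof:** Try each of the at most $n(2K+1)^{m-1}$ path usages as a threshold. Keep the admissible paths that meet the threshold, and list them by middle position. If some slot is on none of them, reject the threshold.

Introduce a Boolean variable $x_Q$ for each listed path. For a slot $z$ that lies on paths $Q_1,\ldots,Q_a$, in list order, introduce Boolean flags $y_{z,0},\ldots,y_{z,a}$. Impose the integer equations
$$y_{z,0}=0,\qquad y_{z,l}=y_{z,l-1}+x_{Q_l}\quad(1\le l\le a),\qquad y_{z,a}=1.$$
Each involves at most three variables and can be written in 3-CNF. Together they say that every slot is covered once.

Call a slot *open* from its first path in the list through its last. Scan the list, updating the $m$ slots of each path $Q$ in turn. For each update, form a bag containing $x_Q$, the old and new flags of the updated slot, and the current flag of every other open slot. This is a path decomposition.

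Suppose that slot $(i,k)$ is open while we scan a path with middle position $q$. Then it lies on paths with middle positions $q'\le q\le q''$, so $|k-q|\le K|i-i_0|$. By (5), at most $2K\lfloor m^2/4\rfloor+m$ slots are open. The width bound follows. ∎

## 5 Lower Bounds

### 5.1 Register programs

Fix an integer $h\ge2$. The *labels* are the $2h$ odd integers $\mathcal L=\{\pm1,\pm3,\ldots,\pm(2h-1)\}$. The $h$-element subsets of $\mathcal L$ have $h^2+1$ possible sums. Let $\mathcal V$ be a largest family of such subsets with a common sum, and call its members *values*. Set
$$\nu=\lfloor\log_2|\mathcal V|\rfloor,\qquad w=2h+7.$$
Since $\binom{2h}{h}/(h^2+1)\le|\mathcal V|\le4^h$, we have $\nu\ge1$ and
$$\nu/w\to1\quad\text{as }h\to\infty.\tag{7}$$

A *move* turns one value into another by raising one label by 2 and lowering a different label by 2.

**Lemma 3.** *Any value can be turned into any other by at most $h^2$ moves.*

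**Proof:** Let the current value be $a_1<\cdots<a_h$ and the target be $a'_1<\cdots<a'_h$. If they differ, then, because their sums agree, there is a largest $i$ with $a_i<a'_i$ and a smallest $l$ with $a_l>a'_l$. Raise $a_i$ and lower $a_l$.

The new entry $i$ is at most $a'_i$, while the new entry $i+1$, if present, is at least $a'_{i+1}$. Symmetrically, entries $l-1$ and $l$ remain in strict order. The result is therefore a value. The distance $\sum_i|a_i-a'_i|$, initially less than $4h^2$, decreases by 4. ∎

A *register program* operates on registers that hold values, initially arbitrary. It is a sequence of instructions of two kinds.

- A *reset* gives one specified register a freely chosen value.
- A *check* is a nonempty list of *tests*. Test $(R,T)$ succeeds if register $R$ does not hold the value $T$. The check succeeds if at least one of its tests does.

The program is *accepted* if some choice of values makes all checks succeed.

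**Lemma 4.** *Let $\varphi$ have $N$ variables and clauses in total, and a path decomposition of width $p$. In polynomial time, we can construct a program with $\lceil(p+1)/\nu\rceil+1$ registers and $O(N)$ resets and tests that is accepted if and only if $\varphi$ is satisfiable.*

**Proof:** Color the variables with $p+1$ colors so that variables sharing a bag have different colors. This is possible because they occupy intervals of bags. Represent each color by one bit. Scan the bags, guessing the bit of each variable afresh when that variable first appears. Verify each clause at a bag containing its variables. The guesses can succeed exactly when $\varphi$ is satisfiable.

Store $\nu$ bits per register through a fixed surjection $\mathcal V\to\{0,1\}^\nu$, and keep one scratch register. Any relation on at most three registers can be enforced by at most $|\mathcal V|^3$ checks, one for each forbidden combination. This handles the clauses.

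To guess one bit of register $R$ afresh, reset the scratch register and require it to equal $R$. Then reset $R$ and require it to agree with the scratch register on all its other bits. ∎

### 5.2 Simulating a program by a platoon

**Proposition 3.** *Fix $h\ge2$ and $J\ge1$. Let $\varphi$, $N$, and $p$ be as in Lemma 4, and let the integers $\mu\ge3$ and $v\ge1$ satisfy*
$$\nu\big(2v\lfloor\mu^2/4\rfloor-1\big)\ge p+1.\tag{8}$$
*In time polynomial in $|\varphi|$, $\mu$, and $v$, we can construct a cell system that has a solution if and only if $\varphi$ is satisfiable. It has $\mu$ steps, reach $(v+1)w-1$, $n=O(\mu v(N+\mu^2v))$ vehicles, and $W=2^{O(\mu)}$.*

**Proof:** We describe the system and then verify both directions.

*Steps and registers.* Write $\bar t=\mu+1-t$, $r=\lfloor\mu/2\rfloor$, and $B=4h$. Set
$$d_t=JB^r+B^{\min\{t,\bar t\}-1},\qquad d=\sum_td_t.$$
For $s=1,\ldots,r$, *class $s$* consists of the two steps $s$ and $\bar s$, which have equal weights. When $\mu$ is odd, the middle step belongs to no class, and its weight is divisible by $B^r$.

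The least weight is $d_1=d_\mu$. Let $u(1)=2$ and $u(s)=1$ for $s>1$. Thus $u(s)$ is a step of least weight outside class $s$.

Let $\ell_s=(\bar s-s)v$ and $L=\ell_1=(\mu-1)v$. We provide one register $(s,x)$ for each class $s$ and each residue $x$ modulo $2\ell_s$. The number of registers is
$$\sum_{s=1}^r2\ell_s=2v\lfloor\mu^2/4\rfloor,$$
which, by (8), suffices for the program of Lemma 4.

Add a reset of every register at both ends of the program, and fix a value $F^0$. Acceptance is unchanged. An accepted program now has a successful run that begins and ends with $F^0$ in every register.

*Stations and zones.* The positions form $P$ consecutive *stations* of $w$ positions each. A station has a *main cell* of $2h$ positions, labeled by $\mathcal L$, and a *side cell* of seven positions.

The stations form consecutive *zones* of $4L$ stations each. The first and last zones are idle. Between them, in program order, each reset receives $h^2$ *mixing zones* and each test receives one *test zone*. The test zones of one check form a *sector*. This determines $P$ and gives the claimed bound on $n=wP$.

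For a register $R=(s,x)$ and a zone $Z$, let $y(R,Z)$ be the first of the middle $2L$ stations of $Z$ whose index is congruent to $x$ modulo $2\ell_s$. If $Z$ is a mixing or test zone for $R$, this station is the *anchor* of $Z$, and $s$ is the class of $Z$.

*Itineraries.* Consider a cycle of places $1,\ldots,2P$. For $y\le P$, both places $y$ and $2P+1-y$ lie at station $y$. One *convoy* starts at each place and advances $v$ places per step. It is *ascending* while its place is at most $P$, and *descending* otherwise. At every step, each station has one convoy of each kind.

A convoy is *straight* if it is ascending at all steps or descending at all steps. Any convoy that visits a station $y$ with $L<y\le P-L$ is straight.

A convoy has $h$ *members* and two *spares*. Ordinarily, the members are sent to the main cell of its current station and the spares to the side cell.

Each non-idle zone, of class $s$, has one *special convoy*: the ascending convoy at its anchor at step $s$. This convoy is straight and stays within the zone. At steps $s$ and $\bar s$ only, its two spares exchange cells with its first two members. In a mixing zone, we call this convoy the *mixer*. In a test zone, we call its first spare the *witness*.

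Each station $y$ also has three vehicles that use only side cells. Its *resident* stays at $y$. Its *up courier* and *down courier* are at $y$ at step 1, and at $y+1$ and $y-1$, respectively, from step 2 onward. A courier whose destination does not exist stays at $y$.

Every main cell thus receives $2h$ vehicles and every side cell receives seven. No vehicle moves more than $v$ stations per step, which gives the claimed reach.

*Prices.* Let $M=d_1d_2$, $g=1/(2d)$, and $\tau=g/(2d)$. A price is the sum of an integer *major* part and a nonnegative *minor* part. The nonzero parts are as follows.

- A position with label $a$ has major price $Ma$.
- In a mixing zone of class $s$, consider the station that the mixer visits at step $u(s)$. One of its side positions, the *exchange position*, has major price $2Md_s/d_{u(s)}$.
- At every station of a test zone, one side position, the *toll position*, has minor price $g$.
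- At the anchor of test $(R,T)$, the positions with labels in $T$ have minor price $\tau$, called a *surcharge*.

*Budgets.* Define a *reference placement* as follows. At step $s\le r$, ascending convoys hold the labels $F^0$. At step $\bar s$, they hold $-F^0$. Descending convoys hold the complementary labels. Within a straight convoy, each vehicle that is in a main cell at steps $s$ and $\bar s$ receives opposite labels at those steps. Each exchange position is taken by the first spare of its mixer at step $u(s)$, and by the local resident at all other steps. The remaining choices are arbitrary.

For any placement, let $X_j$ and $Y_j$ be the total major and minor costs of vehicle $j$. Let $X_j^0$ be its major cost in the reference placement. Its budget is $X_j^0+e_j$, where $e_j$ is given below.

| Vehicle $j$ | $e_j$ |
|---|---|
| Resident | $g(d-d_1)$ |
| Up courier between two stations of the same sector | $gd_1$ |
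| Any other courier | $0$ |
| Witness in a zone of class $s$ | $gd_{u(s)}$ |
| Any other convoy vehicle | $g/2$ |

Every $e_j$ is less than 1. Multiplying prices and budgets by $4d^2$ makes them integers of absolute value $2^{O(\mu)}$. We argue with the unscaled numbers.

$(\Rightarrow)$ Take a successful run that begins and ends with $F^0$ in every register. By Lemma 3, each reset can be performed with at most one move per mixing zone.

For each register $R=(s,x)$, define $F_s(y)$ on the integers $y\equiv x\pmod{2\ell_s}$ as follows. If $Z'$ is the zone after $Z$ and $y(R,Z)<y\le y(R,Z')$, let $F_s(y)$ be the value of $R$ at the start of $Z'$. Outside these ranges, let it be $F^0$. Then $F_s(y+2\ell_s)=F_s(y)$, except that the two may differ by one move when $y$ is the anchor of a mixing zone of class $s$.

At station $y$, give the ascending convoy the labels $F_s(y)$ at step $s$, and the labels $-F_s(y+\ell_s)$ at step $\bar s$. Give the descending convoy the complementary labels. Unless stated otherwise, use the reference placement for exchange positions and for main cells at the middle step. We can arrange that $X_j=X_j^0$ for every vehicle, by considering three cases.

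1. A convoy that is not straight stays among the first $L$ or the last $L$ stations. There, $F_s(y)=F_s(y+\ell_s)=F^0$, because the end zones are idle. Its vehicles can use their reference labels.

2. A straight descending convoy at station $y$ at step $s$ is at $y-\ell_s$ at step $\bar s$. It holds $\mathcal L\setminus F_s(y)$ and then the negative of that set. Give each of its main-cell vehicles opposite labels.

3. A straight ascending convoy at $y$ at step $s$ holds $F_s(y)$ and then $-F_s(y+2\ell_s)$. If the two values agree, again use opposite labels. Otherwise, it is a mixer, and the move raises some label $a$ and lowers some label $a'$. Give the first spare the labels $a'$ and $-(a'-2)$, and the second spare $a$ and $-(a+2)$. The other vehicles receive opposite labels. The label costs of the spares change by $2Md_s$ and $-2Md_s$. Cancel both changes by giving the exchange position at step $u(s)$ to the second spare instead of the first.

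It remains to meet the minor budgets. In each sector, choose a successful test $(R,T)$. The value of $R$ differs from $T$ and has the same size, so it contains a label outside $T$. Give this label to the witness at the anchor, as case 3 permits. Its other main cell is at a different station of the same zone, so it pays no surcharge. Let it take the toll position at step $u(s)$, at the station $z$ where it then is.

At each station $y<z$ of the sector, the up courier of $y$ takes the toll position at step 1. At each station $y>z$ of the sector, the up courier of $y-1$ takes it at step $\mu$. Residents take all remaining tolls.

Each resident in the sector is relieved of one toll, so it pays at most $g(d-d_1)$. Each courier used pays $gd_1$. The chosen witness pays $gd_{u(s)}$. Every other convoy vehicle has minor cost at most $\tau d=g/2$. Hence we have a solution.

$(\Leftarrow)$ Take any solution. Major costs are integers, $Y_j\ge0$, and $e_j<1$, so $X_j\le X_j^0$ for all $j$. The total major cost is the same in every placement. Therefore
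$$X_j=X_j^0\quad\text{and}\quad Y_j\le e_j\qquad\text{for all }j.\tag{9}$$

We first show that values are copied along the platoon. Consider a vehicle $j$ of a straight convoy that enters a main cell and is not a spare of a mixer. This vehicle cannot take an exchange position. Indeed, if it also enters a side cell, then it belongs to a special convoy and stays within that convoy's zone. A test zone has no exchange position. A mixer meets its exchange position only at step $u(s)$, when all its members are in the main cell.

Let $a_j(t)$ be the label of this vehicle at step $t$, or zero when it is in a side cell. Then $X_j/M=\sum_td_ta_j(t)$. Its reference labels are opposite within each class, so (9) gives
$$\sum_{s=1}^rB^{s-1}\big(a_j(s)+a_j(\bar s)\big)\equiv0\pmod{B^r}.$$
Each expression in parentheses has absolute value less than $B$. Reducing successively modulo $B,B^2,\ldots,B^r$ shows that
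$$a_j(\bar s)=-a_j(s)\qquad\text{for }s=1,\ldots,r.\tag{10}$$

Now let $F_s(y)$ be the set of labels held by the ascending convoy at station $y$ at step $s$. Suppose that $L<y$, that $y+2\ell_s\le P-L$, and that $y$ is not the anchor of a mixing zone of class $s$. By (10), this convoy holds $-F_s(y)$ at station $y+\ell_s$ at step $\bar s$. The descending convoy there holds the complement. By (10) again, that descending convoy held $\mathcal L\setminus F_s(y)$ at step $s$, when it was at station $y+2\ell_s$. Thus
$$F_s(y+2\ell_s)=F_s(y).\tag{11}$$

Read the content of register $R=(s,x)$ at the start of zone $Z$ as $F_s(y(R,Z))$. By (11), it changes only across mixing zones for $R$.

These contents are $h$-element subsets of $\mathcal L$, and we must show that they belong to $\mathcal V$. We do so by following their label sums. At an exchange position, a vehicle that uses only side cells and is not the local resident has reference major cost zero. By (9), it cannot take that position. Hence the resident takes it at every step other than $u(s)$. This already accounts for the resident's reference cost, so one of the mixer's spares takes it at step $u(s)$. Adding the equations (9) for the two spares shows that their four labels sum to zero. The argument for (11) therefore shows, at a mixer, that $F_s(y)$ and $F_s(y+2\ell_s)$ have the same sum.

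Each register consequently has one fixed label sum throughout, although so far this sum need not be that of $\mathcal V$. To force it, we include the following checks in the program before forming the zones. Immediately after the initial resets, for every register $R$ and every $h$-element set $T\subseteq\mathcal L$ outside $\mathcal V$, insert the check consisting of the single test $(R,T)$. Test zones are defined in the same way for such sets $T$. These checks add only $O(\mu^2v)$ zones and succeed in every run with values in $\mathcal V$. Thus the size bound and the direction $(\Rightarrow)$ hold unchanged. Once we show that all checks succeed, every content belongs to $\mathcal V$.

Consider a sector with $S$ stations. No resident can pay all $\mu$ tolls of its station, since these cost $gd$. At least $S$ tolls in the sector are therefore paid by other vehicles. Each toll costs at least $gd_1$. By (9), the $S-1$ up couriers internal to the sector can pay at most one each. The only other vehicles able to pay a toll there are the sector's own witnesses. Hence some witness pays a toll.

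Let its test be $(R,T)$, of class $s$. The witness pays the toll at a step outside class $s$, at a cost of at least $gd_{u(s)}$. This exhausts its minor budget, so it pays no surcharge. Its label at the anchor is therefore outside $T$, and the content of $R$ differs from $T$. Thus every check succeeds, the program is accepted, and $\varphi$ is satisfiable. ∎

### 5.3 Problem with fixed $m$ and arbitrary $K$

**Proposition 4.** *For every fixed $m\ge4$,*
$$2\sigma\lfloor(m-1)^2/4\rfloor\le\alpha_{\rm seg}(m)\le2\sigma\lfloor m^2/4\rfloor.$$
*The lower bound holds even when all numerators and denominators are written in unary.*

**Proof:** We may assume $K\le n$, so the reduction of Proposition 2 is polynomial for fixed $m$. This gives the upper bound.

For the lower bound, fix $h$ and let $\mu=m-1$. Choose the least $v\ge1$ satisfying (8). Apply Proposition 3 and Lemma 2(a) with
$$K=(v+1)w=\frac{wp}{2\nu\lfloor\mu^2/4\rfloor}+O(1).$$
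Since $\mu$ and $W$ are bounded, Lemma 1 and (4) give an instance of polynomial size, even in unary. An algorithm with running time $2^{cK}|I|^{O(1)}$ therefore implies
$$\sigma\le\frac{cw}{2\nu\lfloor\mu^2/4\rfloor}.$$
Let $h\to\infty$ and use (7). ∎

In particular, pw-SETH excludes running time $(4-\epsilon)^{K\lfloor(m-1)^2/4\rfloor}|I|^{O(1)}$ for every fixed $m\ge4$ and $0<\epsilon<3$.

### 5.4 Problem with arbitrary $m$ and fixed $K$

**Proposition 5.** *For every fixed $K\ge1$, we have $\sigma/3362\le\alpha_{\rm pc}(K)\le\sigma K/2$. Moreover,*
$$\lim_{K\to\infty}\alpha_{\rm pc}(K)/K=\sigma/2.$$
*Under ETH, no fixed $K\ge1$ admits running time $2^{o(m^2)}|I|^{O(1)}$, even when $n=O(m^3)$.*

**Proof:** For fixed $K$, Proposition 2 takes $2^{O(m)}|I|^{O(1)}$ time and produces width at most $Km^2/2+m+1$. This gives the upper bound.

For the lower bounds, fix $h$ and $v$, and choose the least $\mu\ge3$ satisfying (8). Then
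$$\mu^2=\frac{2p}{\nu v}+O(\sqrt p+1).$$

First take $h=2$ and $v=1$, so that $\nu=1$ and the reach is 21. Lemma 2(b) applies to every $K\ge1$, with $m=41\mu+1$. Thus $m^2=3362p+O(\sqrt p+1)$, and $\alpha_{\rm pc}(K)\ge\sigma/3362$.

Next, for any $h$ and $K\ge2w$, take $v=\lfloor K/w\rfloor-1$. Lemma 2(a) applies with $m=\mu+1$ and gives
$$\alpha_{\rm pc}(K)\ge\frac{\sigma\nu}{2}\big(\lfloor K/w\rfloor-1\big).$$
Divide by $K$, let $K\to\infty$, and then let $h\to\infty$. The limit follows from (7).

Finally, ETH excludes time $2^{o(N)}$ for 3-CNF formulas with $N$ variables and clauses in total (Impagliazzo et al. 2001). Use a single bag, $h=2$, $v=1$, and $\mu=\Theta(\sqrt N)$ satisfying (8). Proposition 3 and Lemma 2(b) produce, in polynomial time, an instance with $m=\Theta(\sqrt N)$ and $n=O(m^3)$. ∎

### 5.5 Problem with arbitrary $m$ and $K$

Combining the two reductions gives the exact exponent.

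**Theorem 6.** *We have $\alpha=\sigma/2$. In particular, problem $n,m\mid\pi_1,pc\le K\mid MU$ can be solved in $2^{(1/2-\epsilon)Km^2}|I|^{O(1)}$ time for some $\epsilon>0$ if and only if pw-SETH is false.*

**Proof:** For every $c>\sigma$, Proposition 2 gives running time
$$2^{cKm^2/2+O(m\log(2K+1))}|I|^{O(1)}.$$
Since $m\log(2K+1)=o(Km^2)$ as $Km\to\infty$, we obtain $\alpha\le\sigma/2$.

An algorithm for arbitrary $m$ also solves each fixed case. By Proposition 4,
$$\alpha m^2\ge\alpha_{\rm seg}(m)\ge2\sigma\lfloor(m-1)^2/4\rfloor\qquad\text{for all }m\ge4.$$
Letting $m\to\infty$ gives $\alpha\ge\sigma/2$. ∎

## 6 Extensions

### 6.1 Nearly uniform roads and vehicles

The lower bound does not depend on large differences in scale among segments or among vehicles.

**Corollary 1.** *Fix $\zeta>0$. The lower bounds of Proposition 4 and Theorem 6 hold for instances in which no schedule can violate an allowance and*
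$$\frac{\max_iD_i}{\min_iD_i}\le1+\zeta,\qquad\frac{\lambda_1}{\lambda_n}\le1+\zeta,\qquad\frac{\max_j\delta_j}{\min_j\delta_j}\le1+\zeta.$$

**Proof:** These bounds use only case (a) of Lemma 2. Take $J\ge1/\zeta$. The weights of Proposition 3 lie between $JB^r+1$ and $(J+1)B^r$, so Lemma 1 bounds the first ratio by $1+1/J$. The other claims follow from (4), since $0<\Lambda_k\le\Lambda_1$ and $0<\Theta'_j\le\Delta\Lambda_1$. ∎

### 6.2 Feasibility and total energy usage

**Corollary 2.** *All lower bounds of Section 5 hold for deciding feasibility when $\delta_j=1$ for every $j$, and hence for $TU$. Under pw-SETH, the coefficient $\frac12$ attained by Algorithm MidSweep is therefore optimal for $TU$ as well.*

**Proof:** In (4), replace each allowance by $1/\delta_j$, and then set every usage rate to 1. The allowance constraints become exactly (3). ∎

**Remark 1.** Lemma 2 uses the limit $K$ only to turn a solution into a schedule. If the formula is unsatisfiable, every schedule starting in the given order has maximum usage greater than 1, however far its vehicles move. Our lower bounds for $MU$ thus also apply to an algorithm that may ignore the limit and must only match the best schedule that obeys it.

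## 7 Concluding Remarks

The exponent $2Km^2\log_2(2K)$ of Algorithm LimitedPC can be reduced to $(\frac12+o(1))Km^2$. Any further improvement of the coefficient is equivalent to refuting pw-SETH. The square arises because roughly $Km$ vehicles can cross a point of the platoon, and each can carry a number of bits proportional to $m$ in its energy balance.

Several questions remain. We do not determine the coefficient for small $K$, and the constant $1/3362$ is not optimized. For fixed $m\ge4$, our bounds leave a gap of one segment, because the reduction stores no information in the prescribed initial order. The construction does not cover $m=3$. Finally, our instances use precise data and irregular increments in positional savings. They do not rule out faster algorithms for a fixed approximation tolerance, or for savings that are concave in position.
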